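# When do linear ResNets discretize a Neural ODE throughout training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sander, Ablin and Peyré proved that a linear Residual Neural Network (ResNet) of depth $N$, trained by gradient flow, stays within $O(1/N)$ of a Neural ODE at all training times, provided that its initial loss and initial weights are small. We remove both smallness assumptions. For every target matrix with positive determinant, the conclusion holds for an open dense set of Lipschitz initializations, and almost surely for nondegenerate Gaussian ones. The loss of sufficiently deep networks then decays exponentially, at a rate independent of depth. For every other target, uniform convergence fails from every Lipschitz initialization. We also find the largest initial loss that guarantees the conclusion without a genericity assumption. It is determined by the two smallest singular values of the whitened target. The proofs describe all training trajectories of the limit model that fail to fit the target, and show that they are unstable.

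## 1 Introduction

**Problem setup.** A linear ResNet of depth $N$ sends $x_0\in\mathbb R^d$ to $x_N$ through
$$x_n=x_{n-1}+\tfrac1N\theta_n^Nx_{n-1},\qquad \theta_n^N\in\mathbb R^{d\times d}.\tag{1}$$
If the weights sample a function $\psi$ of the depth $s\in[0,1]$, this is an Euler scheme for the Neural ODE [7]
$$\frac{\mathrm dx}{\mathrm ds}=\psi(s)x(s).\tag{2}$$
Theorem 1 of Sander, Ablin and Peyré [19] states that training preserves this structure, with an error $O(1/N)$ uniform in depth and training time. It assumes that the initial weights have norm at most $1/4$ and that the network almost fits the data before training. The weights then never leave a small ball.

Far from the target, the limit weights can escape to infinity while the end-to-end matrix approaches a singular one. We study when this happens. Our contributions are as follows.

- In Section 3.1, we show that the ResNets converge uniformly in training time exactly when the limit weights stay bounded, and that the rate is then $1/N$ (Prop. 2).
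- In Section 3.2, we state our main result (Th. 1). Uniform convergence holds generically if the target has positive determinant, whatever the size of the initial loss and weights, and never otherwise. We also give the optimal loss threshold below which there are no exceptional initializations.
- In Section 3.3, we describe the exceptional trajectories. An even number of singular values of the end-to-end matrix decay like $1/t$ (Prop. 3), and this behavior is unstable (Prop. 4).

## 2 Background and related work

**Depth limits of trained ResNets.** Marion et al. [17] extend the depth limit of [19] to nonlinear residuals. Their infinite-time result uses a local Polyak–Łojasiewicz inequality and again requires a small initial loss. The quantitative limits in [6, 9, 12] concern a bounded training horizon. Zhang and Peyré [21] prove depth-independent exponential convergence for linear ResNets with two-factor blocks, assuming that the residuals remain bounded throughout training. For the model (1), such a bound is what we prove.

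**Training deep linear networks.** Bartlett et al. [4] study identity initialization. They prove convergence for targets that are close to the identity or positive definite, and exhibit failures for symmetric targets with a negative eigenvalue. Arora et al. [2] assume nearly balanced layers and an initial error smaller than the least singular value of the target. Marion and Chizat [16] treat Gaussian residual initializations with small loss. Wu et al. [20] allow arbitrary targets, but use an output layer initialized at zero, which is outside the regime (1)–(2).

For almost every initialization, Bah et al. [3] prove convergence to a minimizer among matrices of some rank, without determining that rank. Generic convergence to a global minimizer at fixed depth is conjectured in [8]. Our theorem establishes the analogous statement for the linear Neural ODE with an orientation-preserving target. To our knowledge, neither this statement nor our loss threshold was known.

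**Borrowed tools.** The conservation law in Prop. 1 is the continuous form of layer balancedness and appears in Marcotte et al. [15]. The balanced infinite-depth flow is studied in [10]. We combine this law with logarithmic convexity [1] and exponential dichotomy estimates [11]. The last step of the proof of Prop. 2 adapts the comparison of depths $N$ and $2N$ in [19, Lemma 2]. The ratio used to prove Prop. 3 is in the spirit of the control functions of [13]. Proving instability with an indefinite quadratic form is a classical method [14].

**Notations.** For a matrix $A$, we write $|A|$ for the Frobenius norm, $|A|_{\rm op}$ for the operator norm and $A^\dagger$ for the pseudoinverse. Singular values $\sigma_i$, and eigenvalues $\lambda_i$ of symmetric matrices, are in decreasing order. The space $\mathcal H=L^2([0,1];\mathbb R^{d\times d})$ has norm $\|\cdot\|$, and $\mathrm{Lip}$ is its subspace of Lipschitz functions. Differentials and gradients on $\mathcal H$ are written $\mathrm d$ and $\nabla$, and $*$ denotes an adjoint. Constants in $O$, $\lesssim$ and $\asymp$ may depend on the data and the initialization, but not on $s$, $t$ or $N$.

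## 3 Linear ResNets and their limit Neural ODE

All proofs are in Appendix A.

### 3.1 The limit flow

**Setting.** As in [19], we consider least-squares regression with a positive definite input covariance $\Sigma$. Up to a constant, the loss of a matrix $W$ is
$$\ell(W)=\tfrac12|W-B|_\Sigma^2,\qquad |A|_\Sigma=|A\Sigma^{1/2}|,$$
where $B$ is the target. Its gradient is $R=R(W)=(W-B)\Sigma$. Let $\beta_1\ge\dots\ge\beta_d$ be the singular values of $B\Sigma^{1/2}$.

**Gradient.** Put $L_n=I+\theta_n^N/N$, $\Pi^N=L_N\cdots L_1$, $\Pi_{:n}=L_N\cdots L_{n+1}$ and $\Pi_{n:}=L_{n-1}\cdots L_1$. The weights follow
$$\dot\theta_n^N=-N\nabla_{\theta_n^N}\ell(\Pi^N)=-\Pi_{:n}^\top R(\Pi^N)\Pi_{n:}^\top.\tag{3}$$
Let $\psi_N(\cdot,t)$ be the step function equal to $\theta_n^N(t)$ on the $n$-th interval of length $1/N$.

**Continuous depth.** For $\psi\in\mathcal H$, let $\Phi(s,u)$ be the propagator of (2) from depth $u$ to depth $s$. Set $X(s)=\Phi(s,0)$ and $W=X(1)$. The gradient flow of $\ell(W)$ on $\mathcal H$ is
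$$\partial_t\psi=-G,\qquad G(s)=\Phi(1,s)^\top R(W)X(s)^\top,\qquad \psi(\cdot,0)=\psi_{\rm init}.\tag{4}$$
Of the hypotheses of [19, Th. 1], we keep only smoothness in depth.

**Assumption 1.** $\psi_{\rm init}\in\mathrm{Lip}$ and $\|\psi_N(\cdot,0)-\psi_{\rm init}\|_\infty=O(1/N)$.

A conserved quantity lets us control every propagator by the end-to-end matrix, even if the weights diverge.

**Proposition 1 (Control of the propagators).** *Eq. (4) has a unique global solution for every $\psi_{\rm init}\in\mathcal H$. If $\psi_{\rm init}\in\mathrm{Lip}$, then $\psi(\cdot,t)\in\mathrm{Lip}$ for all $t$. In that case, with $S=(\psi+\psi^\top)/2$, the function*
$$Q=\partial_sS+\tfrac12(\psi^\top\psi-\psi\psi^\top)$$
*does not depend on $t$. With $q=\operatorname{ess\,sup}|Q|_{\rm op}$, for all $i$, $t$, $u\le s$ and $s'$,*
$$\big|\log\sigma_i(\Phi(s,u))-(s-u)\lambda_i(S(s'))\big|\le4dq.\tag{5}$$

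**Proposition 2 (Criterion for a uniform limit).** *Under Assumption 1, the following are equivalent.*

*(a) The solution $\psi$ of (4) is bounded on $[0,1]\times\mathbb R_+$.*

*(b) $\det B>0$ and $\ell(W(t))\to0$.*

*(c) The sequence $\psi_N$ converges uniformly on $[0,1]\times\mathbb R_+$.*

*If they hold, $\psi$ is Lipschitz in $(s,t)$, and there are $C,\mu,N_0>0$ such that, for all $N\ge N_0$ and $t\ge0$,*
$$\|\psi_N(\cdot,t)-\psi(\cdot,t)\|_\infty+|\Pi^N(t)-W(t)|\le\frac CN,\qquad \ell(\Pi^N(t))+\ell(W(t))\le Ce^{-\mu t}.\tag{6}$$
*Moreover, (a) and the bound on $\ell(W(t))$ hold, with the same constants, for all Lipschitz initializations close enough to $\psi_{\rm init}$ in $\|\cdot\|_\infty$.*

### 3.2 The limit map without small loss

**Definition 1.** An initialization $\psi_{\rm init}\in\mathrm{Lip}$ is *regular* if it satisfies condition (a) of Prop. 2.

For a regular initialization, (6) holds for every sequence of ResNets satisfying Assumption 1. For any other Lipschitz initialization, no such sequence converges uniformly.

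**Theorem 1 (Existence of a uniform limit map).** *If $\det B\le0$, no initialization is regular. If $\det B>0$, the following hold.*

1. *The regular initializations form an open dense subset of $\mathrm{Lip}$, for both the uniform norm and the Lipschitz norm.*
2. *Let $\psi_{\rm init}$ be a Gaussian random element of $\mathcal H$ with Lipschitz sample paths, any mean, and an injective covariance operator. Then $\psi_{\rm init}$ is almost surely regular.*
3. *If $d=1$, every Lipschitz initialization is regular. If $d\ge2$, a Lipschitz initialization is regular whenever*
$$|W(0)-B|_\Sigma^2\le\beta_{d-1}^2+\beta_d^2.$$
4. *For every $d\ge2$, $B$ and $\Sigma$, statement 3 becomes false if its right-hand side is replaced by any larger number.*

**Implication.** Take any $\psi_0\in\mathrm{Lip}$, for instance $\psi_0=0$, and any $a>0$. Statement 2 applies to
$$\psi_{\rm init}(s)=\psi_0(s)+a\sum_{j\ge0}2^{-j}\cos(\pi js)A_j,$$
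where the $A_j$ are independent standard Gaussian matrices. Arbitrarily small smooth noise therefore suffices for any given target with positive determinant.

The rate in (6) is optimal. For $d=1$, $B>0$ and zero initialization, the trained weights equal $N(B^{1/N}-1)=\log B+\frac{(\log B)^2}{2N}+O(N^{-2})$.

**Comparison with the small-loss theorem.** The assumptions of [19, Th. 1] give $|\psi_{\rm init}|_{\rm op}\le1/4$ and
$$|W(0)-B|_\Sigma\le\frac{\lambda_d(\Sigma)}{4\sqrt{2e^3\lambda_1(\Sigma)}}\le\frac{\sqrt{\lambda_d(\Sigma)}}{25}.$$
Hence $\beta_d\ge(e^{-1/4}-\frac1{25})\sqrt{\lambda_d(\Sigma)}$ and $|W(0)-B|_\Sigma\le\beta_d/18$. The segment from $W(0)$ to $B$ then consists of invertible matrices, so $\det B>0$. Thus statement 3 already contains that theorem. Its threshold also exceeds the margin $\beta_d^2$ of [2], beyond which the sublevel sets of the loss contain singular matrices.

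### 3.3 Exceptional trajectories

Th. 1 rests on two results. The first explains why two singular values enter the threshold.

**Proposition 3 (Collapse).** *Suppose that $\det B>0$ and that $\psi_{\rm init}\in\mathrm{Lip}$ is not regular. There is an even integer $k\ge2$ such that, as $t\to\infty$,*
$$\sigma_i(W(t))\asymp1\quad(i\le d-k),\qquad \sigma_i(W(t))\asymp1/t\quad(i>d-k).$$
*Furthermore, $|W(t)-B|_\Sigma^2$ decreases strictly to a sum of $k$ of the numbers $\beta_1^2,\dots,\beta_d^2$.*

These trajectories leave every bounded subset of $\mathcal H$, so the stable manifold theorem at a saddle point does not apply. We show directly that rotations within the collapsing subspace are unstable, which gives the second result.

**Proposition 4 (Collapse is exceptional).** *Suppose that $\det B>0$, and let $(w_i)$ be a dense sequence in the unit sphere of $\mathcal H$. The Lipschitz initializations that are not regular are covered by countably many closed subsets of $\mathcal H$, each of which, for some $i$, meets every line parallel to $w_i$ in a discrete set.*

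## Conclusion, limitations and future works

For linear ResNets with a generic Lipschitz initialization, the sign of the determinant of the target decides whether there is a Neural ODE limit uniformly in training time.

The constants in (6) depend on the initialization and are not explicit. In particular, $N_0$ does, so we do not settle the fixed-depth conjecture of [8]. Above the loss threshold, the theorem does not decide whether one prescribed initialization, such as zero, is regular. Singular covariances and nonlinear residuals are not covered.

# APPENDIX

## A Proofs

Unless another matrix is specified, $\sigma_i$ means $\sigma_i(W)$.

### A.1 Proof of Prop. 1

**1) Existence.** For $u\le s$, the propagator has the Dyson expansion
$$\Phi_{\psi+v}(s,u)=\sum_{j\ge0}\int_{u<s_1<\dots<s_j<s}\Phi_\psi(s,s_j)v(s_j)\Phi_\psi(s_j,s_{j-1})\cdots v(s_1)\Phi_\psi(s_1,u),\tag{7}$$
and there is an analogous expansion for $\Phi(u,s)$. Thus $W$ and $G:\mathcal H\to C([0,1];\mathbb R^{d\times d})$ are smooth, with derivatives bounded on bounded sets. For any matrix $A$,
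$$\mathrm dW[v]=\int_0^1\Phi(1,s)v(s)X(s)\,\mathrm ds,\qquad \mathrm dW[XAX^{-1}]=WA,\qquad(\mathrm dW^*A)^\top=XA^\top WX^{-1}.\tag{8}$$
In particular $G=\mathrm dW^*R$. Along (4), $\frac{\mathrm d}{\mathrm dt}\ell=-\|G\|^2$, so $\|\psi(t)-\psi(0)\|^2\le t\,\ell(W(0))$. The solution is therefore global. As for any smooth ODE, each time-$t$ map is smooth with invertible differential.

**2) Conservation.** Every $H=\mathrm dW^*A$ satisfies
$$\partial_sH=H\psi^\top-\psi^\top H.\tag{9}$$
Suppose that $\psi_{\rm init}$ is Lipschitz. Then $\psi=\psi_{\rm init}-\int_0^tG$ is bounded on bounded time intervals, and hence Lipschitz in $s$ by (9). Moreover,
$$2\partial_tQ=-(G\psi^\top-\psi^\top G)-(\psi G^\top-G^\top\psi)-G^\top\psi-\psi^\top G+G\psi^\top+\psi G^\top=0.$$

**3) Singular values.** Fix $t$. Define orthogonal matrices $\Xi(s)$ by $\Xi'=(\psi-S)\Xi$ and $\Xi(0)=I$. Then $\hat\Phi(s,u)=\Xi(s)^\top\Phi(s,u)\Xi(u)$ is the propagator of the symmetric matrix $\hat S=\Xi^\top S\Xi$, and $\hat S'=\Xi^\top Q\Xi$.

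Let $x\ne0$ solve $x'=\hat Sx$, and put $a=(\log|x|)'=\langle x,\hat Sx\rangle/|x|^2$. Then
$$a'=\frac{\langle x,\hat S'x\rangle+2|\hat Sx-ax|^2}{|x|^2}\ge-q.\tag{10}$$
The exterior power $\wedge^j\hat\Phi$ also has a symmetric generator. This generator is $jq$-Lipschitz, and its top eigenvalue is $\mu_j(s)=\sum_{i\le j}\lambda_i(S(s))$. Apply (10) in this representation, starting from a top eigenvector at depth $u$. This gives the lower bound in
$$(s-u)(\mu_j(u)-jq)\le\log|\wedge^j\hat\Phi(s,u)|_{\rm op}\le\int_u^s\mu_j.$$
The upper bound holds because a Rayleigh quotient is at most the top eigenvalue. The middle term is $\sum_{i\le j}\log\sigma_i(\Phi(s,u))$, and it is within $2jq$ of $(s-u)\mu_j(s')$. Subtracting the estimates for consecutive $j$ proves (5). ∎

**Consequences.** Consider a solution with Lipschitz initialization, and put $\Lambda=1+\|S\|$. Since the loss decreases, $W(t)$ is bounded. By (5), for $u\le s$,
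$$|\Phi(s,u)|\lesssim1,\qquad|\Phi(u,s)|\lesssim\sigma_d^{-(s-u)},\qquad\|S\|_\infty\lesssim\Lambda\asymp1+|\log\sigma_d|.\tag{11}$$
By (10), $\log|X(s)x|+qs^2/2$ is convex, so
$$|X(s)x|\lesssim|x|^{1-s}|Wx|^s.\tag{12}$$
For $H=\mathrm dW^*A$, Eq. (9) gives $\partial_s|H|^2=2\langle H,HS-SH\rangle=O(\Lambda|H|^2)$. Since $H(0)=W^\top A$ and $H(1)=AW^\top$, integrating near the two endpoints yields
$$|W^\top A|+|AW^\top|\lesssim\sqrt\Lambda\,\|\mathrm dW^*A\|.\tag{13}$$

### A.2 Proof of Prop. 2

**1) Bounded time intervals.** While $\psi_N$ remains in a fixed bounded set, the expansion $e^{\theta/N}=I+\theta/N+O(N^{-2})$ shows that the partial products of the $L_n$ are within $O(1/N)$ of the corresponding propagators of $\psi_N$. Hence $\|\partial_t\psi_N+G(\psi_N)\|_\infty=O(1/N)$. Apply Gronwall's lemma up to the first time at which $\|\psi_N-\psi\|_\infty=1$. For every $T$ and all large $N$, we obtain $\|\psi_N-\psi\|_\infty\le C_T/N$ on $[0,T]$.

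**2) (c) implies (a).** By step 1 the uniform limit is $\psi$, so it suffices to show that each $\psi_N$ is bounded. This is known [3], and we recall a short argument. Under (3), $\Pi^N$ is bounded and the matrices $L_{n+1}^\top L_{n+1}-L_nL_n^\top$ are constant. If $\max_n|L_n|$ were unbounded, dividing by it and extracting a limit would give matrices $\bar L_n$ of norm one, with zero product and $\bar L_{n+1}^\top\bar L_{n+1}=\bar L_n\bar L_n^\top$. These relations imply
$$(\bar L_N\cdots\bar L_1)^\top(\bar L_N\cdots\bar L_1)=(\bar L_1^\top\bar L_1)^N\ne0,$$
a contradiction.

**3) (b) implies (a).** Here $W(t)\to B$, so $\inf_t\sigma_d>0$. By (11), all propagators and their inverses are bounded, and $|G(s)|^2\asymp\ell$. The loss decays exponentially, so $\int_0^\infty\|G\|_\infty<\infty$.

**4) (a) implies (b) and the loss bounds.** Let $K=\sup|\psi|+2$. Consider any solution of (4), or of (3) with $N\ge2K$. While its weights are bounded by $K$, its propagators and their inverses have operator norm at most $e^{2K}$. At each depth, the squared speed of the weights then lies between $\mu\ell$ and $C_K^2\ell$, for constants $\mu,C_K>0$. Thus $\dot\ell\le-\mu\ell$, and after time $T$ the weights move by at most $2C_K\sqrt{\ell(T)}/\mu$ in uniform norm.

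For $\psi$ itself, this gives $W(t)\to B$ and $\det B\ge e^{-dK}$. It also shows that $\|G\|_\infty$ and, by (9), $\|\partial_sG\|_\infty$ decay exponentially. Hence $\psi$ is Lipschitz in $(s,t)$.

Choose $T$ with $2C_K\sqrt{\ell(W(T))}/\mu<1/2$. By step 1, for large $N$ the weights $\psi_N$ are bounded by $K-1$ on $[0,T]$, and $2C_K\sqrt{\ell(\Pi^N(T))}/\mu<1$. They therefore never reach norm $K$, and their loss decays at rate $\mu$. The same argument applies to solutions of (4) starting uniformly close to $\psi_{\rm init}$.

**5) (a) implies the uniform rate, and hence (c).** Put $e=(W-B)\Sigma^{1/2}$ and $\mathcal JA=\mathrm dW^*(A\Sigma^{1/2})$. Put also $e_N=(\Pi^N-B)\Sigma^{1/2}$, and let $\mathcal J_NA$ be the step function with values $\Pi_{:n}^\top A\Sigma^{1/2}\Pi_{n:}^\top$. Then
$$\partial_t\psi=-\mathcal Je,\qquad\dot e=-\mathcal J^*\mathcal Je,$$
and the same equations hold with subscripts $N$.

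Let $\Delta_N=\|\psi_N-\psi\|_\infty+1/N$. Steps 1 and 4 give $\|(\mathcal J_N-\mathcal J)A\|_\infty\lesssim\Delta_N|A|$ and $\mathcal J_N^*\mathcal J_N\succeq\mu'I$ for some $\mu'>0$. Hence
$$\tfrac{\mathrm d}{\mathrm dt}|e_N-e|\le-\mu'|e_N-e|+C\Delta_N|e|,\qquad\text{so}\qquad\int_0^t|e_N-e|\lesssim\frac1N+\int_0^t\Delta_N|e|.$$
Integrating the equations for the weights now gives $\Delta_N(t)\lesssim\frac1N+\int_0^t\Delta_N|e|$. Since $|e|$ is integrable, Gronwall's lemma yields $\sup_t\Delta_N\lesssim1/N$. Finally, $|\Pi^N-W|\lesssim\Delta_N$. ∎

### A.3 Three lemmas on rank-deficient critical points

In Sections A.3 to A.5, $\det B>0$. Define
$$M=B\Sigma B^\top,\qquad\rho(W)^2=|W^\top R|^2+|RW^\top|^2,$$
$$\mathcal C=\{UB:\ U\text{ is an orthogonal projector commuting with }M\}.$$
The eigenvalues of $M$ are the $\beta_i^2$. The set $\mathcal C$ has finitely many components, each diffeomorphic to a product of Grassmannians. On a component of corank $k$, the value $2\ell=\operatorname{tr}((I-U)M)$ is constant and is a sum of $k$ of the $\beta_i^2$.

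**Lemma 1 (Distance to the critical set).** *On bounded sets, $\rho(W)\asymp\operatorname{dist}(W,\mathcal C)$.*

*Proof.* With $A=WB^{-1}$, we have $W^\top R=B^\top A^\top(A-I)B\Sigma$ and $RW^\top=(A-I)MA^\top$. So $\rho$ vanishes on $\mathcal C$, which gives one inequality.

Conversely, the first identity shows that $A$ is within $O(\rho)$ of the symmetric matrix $A_1=A^\top A$, and then that $A_1^2-A_1=O(\rho)$. Rounding the eigenvalues of $A_1$ to $0$ or $1$ gives an orthogonal projector $U=A+O(\rho)$. The second identity gives $(I-U)MU=O(\rho)$, and hence $MU-UM=O(\rho)$. The blocks of $U$ between distinct eigenspaces of $M$ are thus $O(\rho)$. Delete them and round the eigenvalues again. This gives a projector commuting with $M$ at distance $O(\rho)$ from $A$. ∎

Fix a component $\mathcal C_*$ of rank $r=d-k<d$, on which $\ell=c$. For $W$ near $\mathcal C_*$, write $W=W_\sharp+W_\flat$, where $W_\sharp$ is the best approximation of rank $r$. Let $V_0$ and $V_1$ be the orthogonal projectors onto $\ker W_\sharp$ and $\ker W_\sharp^\top$. Set
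$$P_i=I-V_i,\qquad p=(V_0,V_1),\qquad m=-V_0\Sigma B^\top W_\flat.$$
For invertible $W$, set also
$$\varepsilon=(\sigma_{r+1}\cdots\sigma_d)^{1/k},\qquad\chi=\sigma_{r+1}/\sigma_d.$$
On $\mathcal C_*$, we have $R=-V_1B\Sigma$ and $RP_0=0$. Hence
$$V_0R^\top V_1=-V_0\Sigma B^\top V_1=-\Sigma B^\top V_1\quad\text{on }\mathcal C_*,\tag{14}$$
and this matrix has rank $k$. We fix a compact neighborhood $\mathcal U$ of $\mathcal C_*$ on which $W_\sharp$ and $p$ are smooth, $\sigma_{r+1}\le1/e$, and both $V_0R^\top V_1$ and $V_0\Sigma B^\top V_1$ have rank $k$.

Let $\mathcal M_r$ be the manifold of matrices of rank $r$. The gradient of $\ell|_{\mathcal M_r}$ is $R-V_1RV_0$, whose norm is $\asymp\rho$ near $\mathcal C_*$.

For $\psi\in\mathcal H$ with $W\in\mathcal U$, define the projectors
$$V(s)=X(s)V_0X(s)^{-1},\qquad P(s)=I-V(s).$$
They satisfy $V(1)=V_1$ and $V(s)\Phi(s,u)=\Phi(s,u)V(u)$. For all $s,u$,
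$$\Phi(s,u)P(u)=X(s)W_\sharp^\dagger\Phi(1,u),\qquad\Phi(s,u)V(u)=\Phi(s,1)W_\flat\Phi(0,u).\tag{15}$$
Since $k\,\mathrm d\log\varepsilon=\operatorname{tr}(W_\flat^\dagger\mathrm dW)$, Eq. (8) gives
$$\mathrm dW[V]=W_\flat,\qquad V^\top=\mathrm dW^*(W_\flat^{\dagger\top})=k\nabla\log\varepsilon,\qquad\langle V,V^\top\rangle=k.\tag{16}$$

**Lemma 2 (Splitting).** *Along a solution of (4) with Lipschitz initialization, whenever $W\in\mathcal U$,*
$$\|V\|_\infty\lesssim1,\qquad\|V-V^\top\|_\infty\lesssim\frac1{\log(1/\sigma_{r+1})},$$
*and for every matrix $A$,*
$$|V_0A^\top W_\flat|\lesssim(1+\log\chi)^{1/2}\|\mathrm dW^*A\|.\tag{17}$$

*Proof.* The first bound follows from (11) and (15).

For the second, we may assume that $r>0$ and that $\Gamma=\log(1/\sigma_{r+1})$ is large. We work in the orthogonal frame $\Xi$ of Section A.1 and omit hats. The generator is then $D+O(1)$, with $D=S(0)$. Let $\Theta$ be the spectral projector of $D$ for its $k$ smallest eigenvalues. By (5), $|e^{sD}\Theta|\lesssim e^{-\Gamma s}$. Duhamel's formula and (11) give
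$$\Theta X(s)=e^{sD}\Theta+O(1/\Gamma),\qquad\Phi(1,s)\Theta=\Theta e^{(1-s)D}+O(1/\Gamma).$$
In particular, $\Theta W$ and $W\Theta$ are $O(1/\Gamma)$. Since
$$W_\sharp^\dagger=W^\top(W_\sharp W_\sharp^\top)^\dagger=(W_\sharp^\top W_\sharp)^\dagger W^\top,$$
so are $\Theta W_\sharp^\dagger$ and $W_\sharp^\dagger\Theta$. Inserting these estimates in $P(s)=X(s)W_\sharp^\dagger\Phi(1,s)$ shows that $\Theta P$ and $P\Theta$ are $O(1/\Gamma)$.

Thus $I-\Theta$ moves vectors of $\operatorname{ran}P$ by a relative amount $O(1/\Gamma)$. It maps $\operatorname{ran}P$ onto $\ker\Theta$, because both spaces have dimension $r$. Hence $(I-P)(I-\Theta)=O(1/\Gamma)$, and
$$P=P\Theta+P(I-\Theta)=I-\Theta+O(1/\Gamma).$$
As $\Theta$ is symmetric, the second bound follows.

For (17), let $H=\mathrm dW^*A$. By (8), $V_0A^\top W_\flat=V_0X(s)^{-1}H(s)^\top X(s)V_0$ for every $s$. By (11) and (12), its norm is $\lesssim\chi^s|H(s)|$. We conclude with $\int_0^1\chi^{-2s}\,\mathrm ds\gtrsim(1+\log\chi)^{-1}$. ∎

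For each training time $t$, we now put
$$\zeta=tm-V_0,\qquad\nu=(\log t)^{-1/2}.$$

**Lemma 3 (Derivative bounds).** *Consider a solution with Lipschitz initialization such that $\operatorname{dist}(W(t),\mathcal C_*)\to0$. There is a radius, independent of $t$, with the following property. Let $t$ be large and suppose that $|\zeta|\le1/2$ at $\psi(t)$. Then $\sigma_{r+1}\asymp\sigma_d\asymp1/t$, and on the ball $\mathcal B_t\subset\mathcal H$ of this radius centered at $\psi(t)$:*

*(i) $W$, $tW_\flat$ and their first two derivatives are $O(1)$;*

*(ii) $|\Phi(s,u)P(u)|\lesssim1$ and $|\Phi(s,u)V(u)|\lesssim t^{u-s}$ for all $s,u$;*

*(iii) the first two derivatives of $p$ are $O(\nu)$;*

*(iv) $\|\mathrm dV[v]\|_\infty\lesssim\nu\|v\|$.*

*Proof.* At the center, the nonzero singular values of $tm=-(V_0\Sigma B^\top V_1)\,tW_\flat$ lie in $[1/2,3/2]$. Hence $\sigma_{r+1}\asymp\sigma_d\asymp1/t$. By (11), $|\Phi(s,u)|\lesssim1$ and $|\Phi(u,s)|\lesssim t^{s-u}$ for $u\le s$. The Dyson expansions extend these two bounds to the unit ball around $\psi(t)$, for the propagators and for their first two derivatives.

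In particular, $W$ and $W^{-1}/t$ are bounded in $C^2$. On a small enough ball, $W$ therefore stays at a fixed positive distance from the complement of $\mathcal U$. On such a ball, the $k$ largest singular values of $W^{-1}/t$ also stay separated from the others and from zero. The matrix $tW_\flat$ is the pseudoinverse of the best rank-$k$ approximation of $W^{-1}/t$. This proves (i), and (15) gives (ii).

For (iii), denote values at the center by bars. By (ii), $|\bar X(s)\bar V_0|\lesssim t^{-s}$ and $|\bar V_1\bar\Phi(1,s)|\lesssim t^{s-1}$. Both have $L^2$ norm $O(\nu)$. Expand $W$ around the center by (7), and apply the Cauchy–Schwarz inequality in the first or last integration variable. This shows that $W\bar V_0$ and $\bar V_1W$ are $O(\nu)$ in $C^2(\mathcal B_t)$. So is $\Delta=W-\bar P_1W\bar P_0$. Since $p(W-\Delta)=\bar p$,
$$p-\bar p=\int_0^1Dp(W-a\Delta)[\Delta]\,\mathrm da,$$
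where $Dp$ is the differential on matrix space. This expression is $O(\nu)$ in $C^2$.

For (iv), differentiate $V(s)X(s)P_0=0$ and $P_1\Phi(1,s)V(s)=0$ in the direction $v$:
$$\begin{aligned}
(\mathrm dV\,P)(s)&=-\int_0^s\Phi(s,u)V(u)\,v(u)\,\Phi(u,s)P(s)\,\mathrm du-X(s)V_0\,\mathrm dP_0\,\Phi(0,s)P(s),\\
(P\,\mathrm dV)(s)&=-\int_s^1\Phi(s,u)P(u)\,v(u)\,\Phi(u,s)V(s)\,\mathrm du-\Phi(s,1)P_1\,\mathrm dP_1\,\Phi(1,s)V(s).
\end{aligned}$$
By (ii) and (iii), both are $\lesssim\int_0^1t^{-|s-u|}|v(u)|\,\mathrm du+\nu\|v\|\lesssim\nu\|v\|$. Their sum is $\mathrm dV$, because $V^2=V$. ∎

### A.4 Proof of Prop. 3

By Prop. 2, $c=\lim\ell(W(t))>0$. Propagators are invertible, so $G\ne0$ and $f=\ell(W)-c$ decreases strictly to zero. Put $\tau=\log(1/f)$. Throughout, $t$ is large.

**1) Convergence to a component of $\mathcal C$.** By (13), $\rho\lesssim\sqrt\Lambda\|G\|$. Also $\Lambda\lesssim1+\sqrt t$ and $\int\|G\|^2<\infty$. Hence $\liminf\rho=0$, and $c\in\ell(\mathcal C)$. Since $\ell(\mathcal C)$ is finite, Lemma 1 gives
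$$f=\operatorname{dist}(\ell(W),\ell(\mathcal C))\lesssim\rho\lesssim\sqrt\Lambda\|G\|.$$
It follows that $\frac{\mathrm d}{\mathrm dt}\sqrt\Lambda\le\|G\|/\sqrt\Lambda\lesssim\|G\|^2/f=\dot\tau$. Thus $\sqrt\Lambda\lesssim\tau$, and
$$\rho\lesssim\tau\|G\|,\qquad\Big|\tfrac{\mathrm d}{\mathrm dt}\rho^2\Big|\lesssim\rho\|G\|\lesssim-\tau\dot f.$$
Integrating from $t$ to a sequence of times along which $\rho\to0$, we get $\rho^2\lesssim f\tau$. So $W(t)$ approaches a single component $\mathcal C_*$. Its corank satisfies $k\ge1$ because $c>0$. Since $\sigma_{r+1}\lesssim\rho$, Lemma 2 gives $\|V-V^\top\|\lesssim1/\tau$.

**2) An almost monotone ratio.** Set
$$F=\frac f\varepsilon,\qquad Y=G-\frac fkV^\top.$$
By (16) and an exact expansion of the quadratic loss,
$$\langle Y,V\rangle=\langle R,W_\flat\rangle-f=c-\ell(W_\sharp)+\tfrac12|W_\flat|_\Sigma^2=O(\rho^2)=O(\tau^2\|G\|^2).$$
Here we used that $\operatorname{dist}(W_\sharp,\mathcal C_*)\lesssim\rho$ and that $\mathcal C_*$ consists of critical points of $\ell|_{\mathcal M_r}$. In particular $f\lesssim\|G\|+\tau^2\|G\|^2$. As $\tau^2f\to0$, this forces $\|G\|\gtrsim f$, and hence $\dot\tau\gtrsim f$. Using (16) again,
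$$\begin{aligned}
\varepsilon\dot F&=-\langle Y,G\rangle=-\|Y\|^2-\tfrac fk\langle Y,V^\top\rangle\\
&\le-\|Y\|^2+C\tfrac f\tau\|Y\|+Cf\tau^2(\|Y\|^2+f^2)\le-\tfrac12\|Y\|^2+C'\frac{f^2}{\tau^2}.
\end{aligned}\tag{18}$$
Dividing by $f$ and using $f\lesssim\dot\tau$, we find a constant $C''$ such that
$$\frac{\mathrm d}{\mathrm dt}\Big(\log F+\frac{C''}\tau\Big)\le-\frac{\|Y\|^2}{2f}.\tag{19}$$
So $F$ has a finite limit.

This limit is positive. Indeed, $V_0R^\top V_1$ has rank $k$ on $\mathcal U$ and $\sigma_{r+1}\ge\varepsilon\chi^{1/k}$, so (17) with $A=R$ gives
$$\|G\|\gtrsim\varepsilon\,\chi^{1/k}(1+\log\chi)^{-1/2}\gtrsim\varepsilon.\tag{20}$$
If $F\to0$, then $f=o(\|G\|)$ and $\|Y\|\sim\|G\|$. By (18) and (20), $-\dot F\ge\|G\|^2/(4\varepsilon)\gtrsim\|G\|$. Then $\int\|G\|<\infty$ and $\Lambda$ is bounded. This contradicts (11), since $\sigma_d\to0$.

We conclude from (19) that $f\asymp\varepsilon$ and $\int^\infty\|Y\|^2/f<\infty$.

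**3) Decay of the loss.** Since $\|V\|^2\to k$,
$$\|G\|/f=k^{-1/2}+o(1)+O(\|Y\|/f).$$
Take $L^2$ norms on $[t_0,t]$, with $t_0$ fixed and large. On the left, $\|G\|^2/f^2=\frac{\mathrm d}{\mathrm dt}(1/f)$. On the right, $\int_{t_0}^t\|Y\|^2/f^2=o(1/f(t))$, because $\|Y\|^2/f$ is integrable and $1/f$ increases to infinity. Therefore $f^{-1/2}=(t/k)^{1/2}+o(t^{1/2})+o(f^{-1/2})$, and
$$f\sim\frac kt,\qquad\int^\infty t\|Y\|^2\,\mathrm dt<\infty.\tag{21}$$

**4) We show that $\zeta\to0$.** At times when $t\|Y\|\le1$, we have $\|G\|\lesssim\varepsilon$. Then (20) bounds $\chi$, and $|W_\flat|\lesssim1/t$. Apply (17) to $Y=\mathrm dW^*(R-\frac fkW_\flat^{\dagger\top})$. Since $V_0R^\top W_\flat=m+O(|W_\flat|^2)$, we get $|m-\frac fkV_0|\lesssim\|Y\|+t^{-2}$ at those times. At all large times, therefore,
$$\min(|\zeta|,1)\le Ct\|Y\|+o(1).$$
With (21), this gives $\liminf|\zeta|=0$.

Fix $a\in(0,1/4)$. At large times with $a\le|\zeta|\le2a$, we have $t\|Y\|\gtrsim a$, and Lemma 3 gives
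$$|\dot\zeta|\lesssim|m|+\|G\|\lesssim1/t+\|Y\|\le C_a\,t\|Y\|^2.$$
The right-hand side is integrable, so $|\zeta|$ crosses $[a,2a]$ only finitely many times. Hence $\zeta\to0$. Lemma 3 now gives the stated orders of the singular values.

**5) Parity.** Take a sequence of times along which $W\to UB\in\mathcal C_*$, and let $V_0^\infty$ be the limit of $V_0$. By (14) and step 4,
$$\Sigma B^\top(W_\sharp+tW_\flat)\longrightarrow\Sigma B^\top UB-V_0^\infty.$$
The matrices on the left have determinant $t^k\det\Sigma\det B\det W>0$. The matrix $\Sigma B^\top UB$ has $r$ positive eigenvalues, and its kernel is $\operatorname{ran}V_0^\infty$. The limit acts as $-I$ on this kernel and as $\Sigma B^\top UB$ on the quotient by it. Its determinant is thus nonzero, with sign $(-1)^k$. Hence $k$ is even. ∎

### A.5 Proof of Prop. 4

We use the Morse–Bott lemma in the following form [18, Ch. 2]. Let $\mathcal S$ be a compact connected submanifold of critical points of a smooth function. Suppose that the kernel of the Hessian at each point of $\mathcal S$ is the tangent space of $\mathcal S$. Then a neighborhood of $\mathcal S$ can be identified with a neighborhood of the zero section of its normal bundle so that the function becomes a constant plus one half of its Hessian quadratic form.

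**Lemma 4 (Normal form).** *After shrinking $\mathcal U$, there are smooth maps $\omega(p)\in P_1\mathbb R^{d\times d}P_0$ and $\xi(p)\in\mathbb R^{n_0}$, a diagonal sign matrix $J$, and a smooth family of subspaces $\mathcal N(p)\subset\mathbb R^{n_0}$, such that on $\mathcal U$,*
$$\ell(W)=c+\tfrac12|\alpha|^2+\tfrac12\langle\xi,J\xi\rangle+\operatorname{tr}m+\tfrac12|W_\flat|_\Sigma^2,\qquad\alpha=(W_\sharp-\omega(p))\Sigma^{1/2}.$$
*Moreover, $\xi=0$ on $\mathcal C_*$, $J\xi\in\mathcal N(p)$, and $|D\xi(p)^*z|\gtrsim|z|$ for $z\in\mathcal N(p)$.*

*Proof.* Expanding the loss gives $\ell(W)=\ell(W_\sharp)+\operatorname{tr}m+\frac12|W_\flat|_\Sigma^2$. If $r=0$, we take $\omega=0$ and $n_0=0$.

Otherwise, let $\omega(p)$ minimize $\ell$ on the subspace $P_1\mathbb R^{d\times d}P_0$. Then $\ell_0(p)=\ell(\omega(p))$ is a smooth function on a product of two Grassmannians. By Pythagoras' theorem, $\ell(W_\sharp)=\frac12|\alpha|^2+\ell_0(p)$.

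On $\mathcal C_*$ we have $\omega(p(W))=W$, so $\mathcal S=p(\mathcal C_*)$ is a compact connected submanifold. For $p$ near $\mathcal S$, the matrix $\omega(p)$ has rank $r$ and its pair of projectors is $p$. At this matrix $\alpha=0$, so the differential of $\ell|_{\mathcal M_r}$ is $D\ell_0\circ Dp$. The map $p$ is a submersion on $\mathcal M_r$, by equivariance under left and right orthogonal multiplication. Lemma 1 therefore gives
$$|D\ell_0(p)|\asymp\rho(\omega(p))\asymp\operatorname{dist}(p,\mathcal S).$$
Thus the Morse–Bott lemma applies to $\ell_0$ and $\mathcal S$.

Split the normal bundle into the positive and negative subbundles of the Hessian, with metrics given by plus and minus the Hessian. Embed each isometrically in a trivial Euclidean bundle, and let $J$ be $+I$ and $-I$ on the two trivial factors. Let $\xi(p)$ be the fiber coordinate of $p$, and $\mathcal N(p)$ the fiber containing it. Then $J\mathcal N(p)=\mathcal N(p)$. Differentiating along the fiber gives the lower bound on $D\xi^*$. ∎

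These objects are fixed once for each component of $\mathcal C$. Now let $\psi$ be a trajectory as in Prop. 3, approaching $\mathcal C_*$. For large $t$, Lemma 3 applies and $\Lambda\asymp\nu^{-2}$. We reduce the radius of $\mathcal B_t$ so that $|\zeta|\le1/2$ on the whole ball.

**1) The flow in normal coordinates.** At a fixed time $t$, define on $\mathcal B_t$
$$y=(\alpha,\xi,\zeta),\qquad g=\Big(\alpha,\ J\xi,\ \tfrac1t\big(\zeta(I+\zeta)^{-1}\big)^\top\Big),\qquad Z=G-\frac Vt.$$
Let $\varphi(\zeta)=\operatorname{tr}\zeta-\log\det(I+\zeta)$, whose matrix gradient is $(\zeta(I+\zeta)^{-1})^\top$. We have $\det(I+\zeta)=(t\varepsilon)^ke^{b(p)}$, where $e^{b(p)}$ is the product of the nonzero singular values of $V_0\Sigma B^\top V_1$. Hence
$$t\operatorname{tr}m=k+\varphi(\zeta)+k\log(t\varepsilon)+b(p).$$
Lemma 4 and (16) give
$$Z=\mathrm dy^*g+\mathcal R,\qquad\mathcal R=\tfrac1t\big(V^\top-V+\nabla b(p)\big)+\tfrac12\nabla|W_\flat|_\Sigma^2.\tag{22}$$
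By Lemmas 2 and 3, $\mathcal R$ and its differential are $O(\nu/t)$ on $\mathcal B_t$.

Let $A$ commute with $V_0$. By Lemma 3(ii), $\|XAX^{-1}\|\lesssim|A|$. The pair $p$ is constant along $W(I+aA)$ for small $a$, so (8) gives
$$\mathrm dy[XAX^{-1}]=(W_\sharp A\Sigma^{1/2},\ 0,\ tmA).\tag{23}$$
For $A=V_0$, this says that $\mathrm dy[V]/t=(0,0,m)$, which is the explicit time derivative of $y$. Thus any solution of (4), at a time when it lies in $\mathcal B_t$, satisfies
$$\dot y=-\mathrm dy[Z].\tag{24}$$

**2) A weighted norm.** For a triple $h=(h_1,h_2,h_3)$, put $|h|_*=|h_1|+\nu|h_2|+|h_3|$. By Lemma 3, on $\mathcal B_t$,
$$\|\mathrm d\langle h,y\rangle\|+\|\mathrm d^2\langle h,y\rangle\|\lesssim|h|_*.\tag{25}$$
The triple $g$ belongs to
$$\mathcal F(p)=\big(P_1\mathbb R^{d\times d}P_0\Sigma^{1/2}\big)\times\mathcal N(p)\times\big(V_0\mathbb R^{d\times d}V_0\big).$$
We claim that, at the center $\psi(t)$,
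$$|h|_*\lesssim\|\mathrm dy^*h\|\qquad\text{for }h\in\mathcal F(p).\tag{26}$$
By (23), there is $v$ with $\mathrm dy[v]=(h_1,0,h_3)$ and $\|v\|\lesssim|h_1|+|h_3|$. Testing against $v$ gives $|h_1|+|h_3|\lesssim\|\mathrm dy^*h\|$. By (25), it follows that $\|\mathrm d\xi^*h_2\|\lesssim\|\mathrm dy^*h\|$.

Now $\mathrm d\xi^*h_2=\mathrm dW^*A$, where $A$ is the matrix gradient of $W\mapsto\langle h_2,\xi(p(W))\rangle$. Since $p$ is a submersion on $\mathcal U$, Lemma 4 gives $|A|\gtrsim|h_2|$. Also $V_1AV_0=0$, because $p$ is constant in the directions $V_1\mathbb R^{d\times d}V_0$. By (13),
$$|A|\le|P_1A|+|AP_0|\lesssim|W^\top A|+|AW^\top|\lesssim\nu^{-1}\|\mathrm dW^*A\|.$$
This proves (26).

Let $\gamma(t)=\|Z\|+\nu/t$, evaluated at $\psi(t)$. Lemma 2 and Eqs. (21), (22) and (26) give
$$\gamma\le\|Y\|+o(1/t),\qquad|g|_*\lesssim\gamma.\tag{27}$$
By (24), $|\frac{\mathrm d}{\mathrm dt}|\xi|^2|\lesssim\nu|\xi|\gamma\lesssim\gamma^2$. Since $\xi\to0$, Eq. (21) gives $|\xi|^2\lesssim\int_t^\infty\gamma^2=o(1/t)$. Every trajectory with Lipschitz initialization that approaches $\mathcal C_*$ therefore satisfies
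$$\vartheta(t):=t|\xi|^2+|\zeta|^2\longrightarrow0.\tag{28}$$

**3) Comparison of two trajectories.** Let $\mathcal A(\mathcal C_*,\eta,T)$ be the set of Lipschitz initializations whose trajectory approaches $\mathcal C_*$ and satisfies $W(t)\in\mathcal U$ and $\vartheta(t)\le\eta^2$ for all $t\ge T$. For any $\eta>0$, it contains $\psi_{\rm init}$ once $T$ is large.

Let $\tilde\psi$ be another trajectory starting in this set. Write $v=\tilde\psi-\psi$, $\delta y=\tilde y-y$, and similarly for other differences. For $t\ge T$, define
$$E(t)=t|\delta\alpha|^2+t\langle\delta\xi,J\delta\xi\rangle+\operatorname{tr}\big((\delta\zeta)^2\big)+\kappa(t)\|v\|^2,\qquad h=\Big(\delta\alpha,\ J\delta\xi,\ \tfrac1t\delta\zeta^\top\Big).$$
The weight $\kappa$ will satisfy $\kappa_0\le\kappa(t)\le2\kappa_0$. We will choose $\kappa_0\le1$ small, then $\eta$ small, then $T$ large. These choices depend only on $\psi$. The constants below depend neither on these choices nor on $\tilde\psi$. We claim that
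$$E(T)\ge0.\tag{29}$$

Consider a time at which $E\le0$. Since $t\nu^2\ge1$,
$$\kappa_0\|v\|^2\le t|\delta\xi|^2+|\delta\zeta|^2\le\min\big(4\eta^2,\ t^2|h|_*^2\big).\tag{30}$$
Put $\eta'=\eta/\sqrt{\kappa_0}$, so that $\|v\|\le2\eta'$. For small $\eta'$, we have $\tilde\psi(t)\in\mathcal B_t$ and $|\delta g-h|_*\lesssim\eta'|h|_*$.

We know that $g\in\mathcal F(p)$ and $\tilde g\in\mathcal F(\tilde p)$. The three factors of $\mathcal F$ depend smoothly on $p$, so the distance from $\tilde g$ to $\mathcal F(p)$ in the norm $|\cdot|_*$ is $\lesssim\|v\||\tilde g|_*\lesssim\|v\|(\gamma+|h|_*)$. The distance from $h$ to $\mathcal F(p)$ is therefore $O(\eta'|h|_*+\gamma\|v\|)$. For small $\eta'$, Eqs. (25) and (26) give
$$|h|_*\lesssim\|\mathrm dy^*h\|+\gamma\|v\|.\tag{31}$$
Next, by (22), (25) and (27),
$$\delta Z=\mathrm d\tilde y^*\delta g+(\mathrm d\tilde y^*-\mathrm dy^*)g+\delta\mathcal R=\mathrm dy^*h+O(\eta'|h|_*+\gamma\|v\|).$$
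Using (24) and then (31), we obtain, for small $\eta'$ and some $c_1>0$,
$$\begin{aligned}
\langle h,\delta\dot y\rangle&=-\langle\mathrm d\tilde y^*h,\delta Z\rangle-\langle(\mathrm d\tilde y^*-\mathrm dy^*)h,Z\rangle\\
&=-\|\mathrm dy^*h\|^2+O(\eta'|h|_*^2+\gamma\|v\||h|_*)\le-c_1|h|_*^2+C\gamma^2\|v\|^2.
\end{aligned}$$
Also $\dot v=-\delta Z-\delta V/t$, so Lemma 3(iv) gives $\|\dot v\|\lesssim|h|_*+\gamma\|v\|$. Therefore
$$\begin{aligned}
\dot E&=2t\langle h,\delta\dot y\rangle+|\delta\alpha|^2+\langle\delta\xi,J\delta\xi\rangle+2\kappa\langle v,\dot v\rangle+\dot\kappa\|v\|^2\\
&\le(-2c_1t+\log t)|h|_*^2+C\kappa_0\|v\||h|_*+(Ct\gamma^2+C\kappa_0\gamma+\dot\kappa)\|v\|^2.
\end{aligned}$$
By (30),
$$\kappa_0\|v\||h|_*\le\sqrt{\kappa_0}\,t|h|_*^2,\qquad2\kappa_0\gamma\|v\|^2\le t\gamma^2\|v\|^2+\kappa_0t|h|_*^2.$$
For small $\kappa_0$ and large $T$, there is thus a constant $C_1$ such that
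$$\dot E\le-c_1t|h|_*^2+(C_1t\gamma^2+\dot\kappa)\|v\|^2\le\Big(-\frac{c_1\kappa_0}t+C_1t\gamma^2+\dot\kappa\Big)\|v\|^2.$$
We choose
$$\kappa(t)=\kappa_0+2C_1\int_t^\infty t'\|Y(t')\|^2\,\mathrm dt'.$$
By (21), $\kappa\le2\kappa_0$ on $[T,\infty)$ if $T$ is large. By (27), $t\gamma^2\le2t\|Y\|^2+o(1/t)$. For large $T$, it follows that $\dot E\le0$ whenever $E\le0$.

If $E(T)<0$, then $E(t)\le E(T)$ for all $t\ge T$. But $E\ge-2(\vartheta+\tilde\vartheta)$, which tends to zero by (28). This proves (29).

**4) An open cone of excluded directions.** As a function of $w=\tilde\psi_{\rm init}-\psi_{\rm init}$ near zero in $\mathcal H$, the expression $E(T)$ equals $\mathcal Q(w)+o(\|w\|^2)$, where $\mathcal Q$ is a continuous quadratic form. We show that $\mathcal Q$ takes a negative value.

Since $k\ge2$, there is at time $T$ a skew-symmetric matrix $\Omega=V_0\Omega V_0$ of norm one. By (23), there is $v$ with $\mathrm dy[v]=(0,0,\Omega)$ and $\|v\|\le C_2$, where $C_2$ does not depend on $T$. Let $w$ be the preimage of $v$ under the differential of the time-$T$ map. Then
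$$\mathcal Q(w)\le\operatorname{tr}\Omega^2+2\kappa_0C_2^2=-1+2\kappa_0C_2^2<0,$$
provided that $\kappa_0$ was chosen small enough.

By (29), there are therefore $a_0>0$ and a nonempty open subset $\mathcal K$ of the unit sphere such that
$$\psi_{\rm init}+aw\notin\mathcal A(\mathcal C_*,\eta,T)\qquad\text{for }0<a<a_0,\ w\in\mathcal K.\tag{32}$$

**5) A countable cover.** Above, we may take $1/\eta$ and $T$ to be integers. This leaves countably many sets $\mathcal A$. For each of them and for integers $i,j\ge1$, let $\mathcal A_{i,j}$ be the set of $\phi\in\mathcal A$ such that
$$\phi+aw\notin\mathcal A\quad\text{whenever }0<a<1/j,\ \|w\|=1,\ \|w-w_i\|<1/j.$$
By (32), these sets cover all Lipschitz initializations that are not regular.

The closure of $\mathcal A_{i,j}$ cannot contain two points $\phi$ and $\phi+aw_i$ with $0<a<1/j$, since nearby points of $\mathcal A_{i,j}$ would contradict the definition. Hence this closure meets every line parallel to $w_i$ in a discrete set. ∎

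### A.6 Proof of Th. 1

The case $\det B\le0$ follows from Prop. 2. Suppose that $\det B>0$.

**1) Openness and density.** Openness is part of Prop. 2. For density, apply Prop. 4 with Lipschitz directions $w_i$. Each covering set meets $\mathrm{Lip}$ in a set that is closed and has empty interior for the Lipschitz norm. By Baire's theorem, the regular initializations are dense for that norm, and hence for the uniform norm.

**2) Gaussian initializations.** Let $\mathbb P$ be the law of $\psi_{\rm init}$. Its covariance is injective, so its Cameron–Martin space is dense in $\mathcal H$. Choose the $w_i$ in that space. By the Cameron–Martin theorem [5], translations by multiples of $w_i$ preserve the null sets of $\mathbb P$.

Let $\mathcal D$ be a covering set from Prop. 4, with direction $w_i$. Fubini's theorem gives $\int_{\mathbb R}\mathbb P(\mathcal D-aw_i)\,\mathrm da=0$. Some translate $\mathcal D-aw_i$ is therefore null, and so is $\mathcal D$. A countable union of such sets is null.

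**3) The threshold.** If $\psi_{\rm init}$ is not regular, Prop. 3 gives $d\ge k\ge2$ and
$$|W(0)-B|_\Sigma^2>\lim_{t\to\infty}|W(t)-B|_\Sigma^2\ge\beta_{d-1}^2+\beta_d^2.$$

**4) Optimality.** Fix $a\in(0,1)$ and a singular value decomposition of $B\Sigma^{1/2}$. Deform its block $\operatorname{diag}(\beta_{d-1},\beta_d)$ in three stages: scale it down by the factor $a$, rotate it through a full turn, and scale it back. Multiplying by $\Sigma^{-1/2}$ gives a smooth loop $(B_z)_{z\in[0,1]}$ based at $B$. This loop is not contractible in $GL_d^+(\mathbb R)$, and
$$|B_z-B|_\Sigma^2\le(1+a)^2(\beta_{d-1}^2+\beta_d^2).$$
Choose a smooth path $X^0$ from $I$ to $B$ in $GL_d^+(\mathbb R)$, and put
$$X^z(s)=B_{sz}B^{-1}X^0(s),\qquad\psi_{\rm init}^z=(\partial_sX^z)(X^z)^{-1}.$$
This is a continuous family of Lipschitz initializations with $W^z(0)=B_z$. For $z=0$ and $z=1$ the loss is zero, so the trajectories are stationary.

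Suppose that every $\psi_{\rm init}^z$ were regular. By the last statement of Prop. 2 and compactness, $W^z(t)\to B$ uniformly in $z$. The map $(z,t)\mapsto W^z(t)$, with $t\in[0,\infty]$, would then contract the loop in $GL_d^+(\mathbb R)$, which is impossible. So some $\psi_{\rm init}^z$ is not regular. Since $a$ is arbitrarily small, the threshold is optimal. ∎
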